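\documentclass[a4paper,12pt]{article}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Optimal LMI inner approximations of the set of positive polynomials, in any number of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the smallest size of a linear matrix inequality (LMI) without lifting variables which approximates from inside, with relative error $\eps$, the set of nonnegative trigonometric polynomials of degree $n\geq 3$ in $q$ variables. Up to factors depending only on $q$, this size is $(n^{q+4}/\eps)^{q/4}$. It is achieved by a hierarchy of banded matrices, and the lower bound holds for every LMI. The exponent of $1/\eps$ is half of that required by linear inequalities. The case $q=1$ gives the optimal size $n^{5/4}\eps^{-1/4}$ for the standard convex subset of the Schur stable polynomials. The same hierarchy approximates every convex semialgebraic body in $\R^\ell$ with size $O(\eps^{-(\ell-1)/4})$, the square root of the classical bound for polytopes. For polynomial matrices in one variable we prove that no such gain is possible.
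\end{abstract}

\section{Introduction}

Many constraints of control and signal processing state that a trigonometric polynomial is nonnegative \cite{dumitrescu}. In one variable the feasible coefficients form a {\it lifted} LMI set: a linear matrix inequality (LMI) describes them exactly, with a number of auxiliary variables quadratic in the degree $n$. In \cite{hsk03} this provides a convex subset of the nonconvex region of Schur stable polynomials. Ait Rami and Henrion \cite{arh} proposed to dispense with the auxiliary variables. They approximated that subset from inside by $m$-by-$m$ Toeplitz LMIs in the coefficients alone and proved convergence as $m$ grows. They also suggested extensions to several variables and to polynomial matrices. The error of their hierarchy is at least of order $m^{-1}$, see Section \ref{examples}, while sampling $m$ frequencies gives $m^{-2}$. This leaves open the real cost of removing the liftings: how accurate can an LMI of size $m$ be?

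To make the question precise, call $\{x : A_0+\sum_i x_iA_i\succeq 0\}$ an {\it LMI set of size $m$} when the $A_i$ are real symmetric $m$-by-$m$ matrices. Let $K$ be a compact convex set with a distinguished interior point, its center, which is taken as the origin. For $0<\eps<1$ let $\mu(K,\eps)$ be the smallest size of an LMI set $S$ such that
\[
(1-\eps)K\subset S\subset K.
\]
We prove that for the nonnegative trigonometric polynomials of mean one and degree $n\geq3$ in $q$ variables, $\mu$ has the exact order $(n^{q+4}/\eps)^{q/4}$, uniformly in $n$ and in small $\eps$. In one variable the best possible error is therefore of order $n^5/m^4$. The construction applies to any smooth $q$-parameter family of linear inequalities. In particular it covers all convex semialgebraic bodies, including those which have no lifted LMI description \cite{scheiderer}. For polynomial matrices in one variable the answer is different: sampling cannot be improved in order.

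Rigid convexity is the basic obstruction to an exact description without liftings \cite{hv}, and LMI relaxations of rigidly convex sets are studied in \cite{ss}. The lower bounds on LMI size in \cite{kummer,lishu,rrsw} concern exact descriptions or growing dimension. In several variables, weighted Toeplitz matrices were used in \cite{dritschel} to write strictly positive polynomials as sums of squares. For sums of squares of degree $r$, kernel methods give a worst-case error $O(r^{-2})$ on the torus and on the hypercube \cite{bachrudi,laurentslot}; see \cite{optimal} for recent degree bounds on semialgebraic sets. On the sphere, a hierarchy requiring only eigenvalue computations converges as $O(r^{-1})$ \cite{lovitz}. The hierarchy below has error $O(r^{-4})$ on the torus and requires a single eigenvalue computation.

The upper bound borrows an idea of Fefferman and Phong \cite{fp}: to bound an operator from below, write its symbol as a sum of squares of functions with bounded second derivatives. We use this decomposition in the refined form of Lerner and Morimoto \cite{lm}. The lower bounds use the familiar principle that a nearly diagonal matrix has large rank \cite{alon}. What we add is a choice of weights which cancels the second-order error, and cubic identities which force the approximate kernel vectors of any accurate LMI to be nearly orthogonal.

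\section{Trigonometric polynomials and banded matrices}\label{upper}

In this section and the next, $C$ denotes a positive constant which depends only on $q$ and may change from line to line. Consider trigonometric polynomials
\[
p(\theta)=\sum_{k\in\Z^q,\ |k|_\infty\leq n}p_ke^{ik\cdot\theta},\qquad \theta\in\R^q,
\]
with real coefficients $p_k=p_{-k}$. Let
\[
{\mathcal P}_{n,q}=\{p \: :\: p_0=1,\ p(\theta)\geq0\ \ \forall\,\theta\},
\]
with center the constant polynomial $1$. Then $(1-\eps){\mathcal P}_{n,q}$ consists of the polynomials with $p_0=1$ and $p\geq\eps$. We write $\partial_z$ for the derivative along $z\in\R^q$, and $|p|_4$ for the supremum of $|\partial_z^4p(\theta)|$ over all $\theta$ and all unit vectors $z$.

Given an integer $r\geq2$, define the window
\[
w(x)=\prod_{a=1}^q\cos^6\frac{\pi x_a}{2r}\quad\mbox{if }|x|_\infty\leq r,\qquad w(x)=0\quad\mbox{otherwise},
\]
and the weights
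\[
\omega(x,y)=2w\Big(\frac{x+y}{2}\Big)-\frac{w(x)+w(y)}{2}.
\]
With $J=\{j\in\Z^q:|j|_\infty<r+n\}$, let
\begin{equation}\label{wr}
W_r(p)=\big[\,\omega(j,k)\,p_{j-k}\,\big]_{j,k\in J}.
\end{equation}
This symmetric banded matrix has size $m=(2r+2n-1)^q$ and is linear in $p$. It is not Toeplitz, since the weights vary along each diagonal. We want to show that it is almost positive semidefinite when $p$ is nonnegative. We start from the following known decomposition.

\begin{theorem}\label{sos}
Let $p$ be a nonnegative $C^4$ function on $\R^q$ with $|p|_4<\infty$. Then $p$ is a sum of at most $C$ squares of real functions with Lipschitz gradient. Each of these functions $f$ satisfies, for all unit vectors $z$ and with derivatives in the sense of distributions,
\begin{equation}\label{lmbound}
\|\partial_z^2f\|_\infty^2+\|\partial_z(\partial_zf\,\partial_z^2f)\|_\infty+\|\partial_z^2(f\,\partial_z^2f)\|_\infty\leq C|p|_4.
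\end{equation}
\end{theorem}

\begin{proof}
This is \cite[Theorem 3.1.1]{lm}. The bound on the first term goes back to \cite{fp}.
\end{proof}

\medskip
We need two lemmas. The first says that $W_r(p)$ is a Gram matrix of a multiple of $p$.

\begin{lemma}\label{gram}
Let $v(\theta)=[e^{-ij\cdot\theta}]_{j\in J}$ and $\sigma=(5r/8)^q$. Then
\[
v(\theta)^*W_r(p)v(\theta)=\sigma p(\theta).
\]
\end{lemma}

\begin{proof}
The function $\cos^6(y/2)$ is a trigonometric polynomial of degree $3$ with mean $5/16$. Its sum over any $2r\geq4$ equally spaced points of the circle is thus $5r/8$. Hence $\sum_{k\in\Z^q}w(k+x)=\sigma$ for all $x$, and $\sum_{k\in\Z^q}\omega(k+l,k)=\sigma$ for all $l$. If $|l|_\infty\leq n$ and $\omega(k+l,k)\neq0$, then both $k$ and $k+l$ belong to $J$. So the coefficient of $e^{il\cdot\theta}$ on the left-hand side is $\sigma p_l$.
\end{proof}

\begin{lemma}\label{taylor}
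Let $f:\R\to\R$ have a Lipschitz derivative, and let $\|f''\|^2_\infty$, $\|(f'f'')'\|_\infty$ and $\|(ff'')''\|_\infty$ be at most $B$. Fix $h>0$ and write $f_\pm=f(t\pm h)$, $f''_\pm=f''(t\pm h)$. Then for almost every $t$
\[
2f(t)^2-\frac{f_+^2+f_-^2}{2}=f_+f_--h^2(f_+f''_-+f''_+f_-)+O(Bh^4)
\]
with an absolute implied constant.
\end{lemma}

\begin{proof}
The left-hand side equals $f_+f_-+2e(f_++f_-)+2e^2$, where
\[
e=f(t)-\frac{f_++f_-}{2}=-\frac12\int_{t-h}^{t+h}(h-|y-t|)f''(y)\,dy .
\]
In particular $e^2\leq Bh^4/4$. Outside a null set we have $ff''=g_0$ and $f'f''=g_1$, where $g_0'$ and $g_1$ are $B$-Lipschitz. Take $t$ such that $t\pm h$ lie outside this null set. For $x,y\in[t-h,t+h]$ with $y$ outside it, Taylor's formula gives
\begin{align*}
f(x)f''(y)&=g_0(y)+(x-y)g_1(y)+O(Bh^2)\\
&=g_0(t)+(y-t)g_0'(t)+(x-y)g_1(t)+O(Bh^2).
\end{align*}
Therefore any average of $f(x)f''(y)$ in which $x$ and $y$ both have mean $t$ equals $g_0(t)+O(Bh^2)$. The numbers $-h^{-2}e(f_++f_-)$ and $\frac12(f_+f''_-+f''_+f_-)$ are two such averages, so they differ by $O(Bh^2)$.
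\end{proof}

\begin{theorem}\label{fourth}
There is a constant $\gamma$, depending only on $q$, such that for all $n\geq1$, all $r\geq2$ and every nonnegative polynomial $p$ of degree at most $n$,
\[
W_r(p)\succeq-\gamma\,r^{-4}|p|_4\,I.
\]
\end{theorem}

\begin{proof}
For a bounded function $u$, let $M[u]$ be the operator on $L^2(\R^q)$ which multiplies the Fourier transform by $u$. Then $M[w]$ is the convolution with
\[
\kappa(z)=(2\pi)^{-q}\int w(x)e^{ix\cdot z}dx .
\]
With $w_{ab}=\partial^2w/\partial x_a\partial x_b$, the operator $M[w_{ab}]$ is the convolution with $-z_az_b\kappa(z)$. The window has the two properties
\begin{equation}\label{window}
|w_{ab}|\leq Cr^{-2}w^{1/2},\qquad \int|z|^4|\kappa(z)|\,dz\leq Cr^{-4}.
\end{equation}
The first holds because $w_{ab}$ contains each cosine to the power at least $4$. For the second, each factor of $w$ is $C^5$ and has a sixth derivative of bounded variation, so that $|\kappa(z)|\leq C\prod_ar(1+r|z_a|)^{-7}$.

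For a bounded continuous function $g$, let $T_g$ be the bounded operator on $L^2(\R^q)$ with integral kernel
\[
\kappa(s-t)\Big(2g\Big(\frac{s+t}{2}\Big)-\frac{g(s)+g(t)}{2}\Big).
\]
Let $f$ be one of the functions given by Theorem \ref{sos}. It is bounded since $f^2\leq p$. Its second derivatives $f_{ab}$ are bounded by $C|p|_4^{1/2}$. For fixed $z\neq0$, estimate (\ref{lmbound}) allows us to apply Lemma \ref{taylor} on almost every line parallel to $z$, with $h=|z|/2$. Hence for almost all $(s,t)$, with $z=s-t$, the kernel of $T_{f^2}$ equals
\[
\kappa(z)\Big(f(s)f(t)-\frac14\sum_{a,b}z_az_b\big(f(s)f_{ab}(t)+f_{ab}(s)f(t)\big)+O(|p|_4|z|^4)\Big).
\]
In other words
\[
T_{f^2}=fM[w]f+\frac14\sum_{a,b}\big(fM[w_{ab}]f_{ab}+f_{ab}M[w_{ab}]f\big)+E,
\]
where $\|E\|\leq Cr^{-4}|p|_4$ by (\ref{window}) and Young's inequality. Let $\|\phi\|=1$ and $\psi=M[w^{1/2}]f\phi$. The first property in (\ref{window}) gives
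\[
\langle\phi,T_{f^2}\phi\rangle\geq\|\psi\|^2-Cr^{-2}|p|_4^{1/2}\|\psi\|-Cr^{-4}|p|_4 .
\]
Minimizing over $\|\psi\|$ and summing over the functions $f$, we obtain $T_p\succeq-\gamma r^{-4}|p|_4I$ for some $\gamma$ depending only on $q$.

It remains to pass from $T_p$ to $W_r(p)$. Multiplication by $e^{il\cdot s}$ translates the Fourier transform by $l$, so
\[
\widehat{T_p\phi}(x)=\sum_lp_l\,\omega(x,x-l)\,\hat\phi(x-l).
\]
Let $u\in\R^J$ be a unit vector, and for $\delta<1/2$ let $\chi_\delta$ be the indicator function of $[-\delta,\delta]^q$ normalized in $L^2$. Using the unitary Fourier transform, define $\phi$ by $\hat\phi(x)=\sum_ku_k\chi_\delta(x-k)$. Then $\|\phi\|=1$ and
\[
\langle\phi,T_p\phi\rangle=\sum_{j,k\in J}u_ju_kp_{j-k}\int\omega(j+x,k+x)\chi_\delta(x)^2dx,
\]
which tends to $u^TW_r(p)u$ as $\delta\to0$.
\end{proof}

\medskip
A correction of the diagonal now gives the LMI. For $r\geq\max(n,2)$ put
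\[
\tau=\gamma q^2n^4(2n+1)^qr^{-4},\qquad \eps_r=\frac{m\tau}{\sigma}\leq C\,\frac{n^{q+4}}{r^4},
\]
and define the matrix
\begin{equation}\label{pr}
P_r(p)=W_r(p-\eps_rp_0)+\tau p_0I,
\end{equation}
which is linear in $p$ and has size $m\leq(4r)^q$.

\begin{corollary}\label{lmi}
If $\eps_r<1$ then
\[
p\geq\eps_rp_0\quad\Longrightarrow\quad P_r(p)\succeq0\quad\Longrightarrow\quad p\geq0.
\]
\end{corollary}

\begin{proof}
Lemma \ref{gram} and $v^*v=m$ give $v(\theta)^*P_r(p)v(\theta)=\sigma p(\theta)$, whence the second implication. If $p\geq\eps_rp_0$, then taking means shows that $p_0\geq0$, so $p\geq0$ and $|p_k|\leq p_0$ for all $k$. Hence $|p|_4\leq q^2n^4(2n+1)^qp_0$. Apply Theorem \ref{fourth} to $p-\eps_rp_0$.
\end{proof}

\begin{corollary}\label{eig}
Let $\eps_r<1$ and let $D=P_r(1)$, a positive diagonal matrix. For any $p$ of degree at most $n$, the number $\lambda=\lambda_{\min}(D^{-1/2}P_r(p)D^{-1/2})$ satisfies
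\[
0\leq\min_\theta p(\theta)-\lambda\leq\frac{\eps_r}{1-\eps_r}\big(p_0-\min_\theta p(\theta)\big).
\]
Moreover $p-\lambda$ is a sum of squared moduli of trigonometric polynomials with frequencies in $J$.
\end{corollary}

\begin{proof}
The number $\lambda$ is the largest $t$ such that $P_r(p-t)\succeq0$. Apply Corollary \ref{lmi} to $p-t$ to get the two inequalities. Factor $P_r(p-\lambda)$ to get the sum of squares.
\end{proof}

\begin{remark}
The second implication of Corollary \ref{lmi} holds whatever value is used for $\gamma$, so the LMI is always an inner approximation. For $q=1$ the two corollaries do not need Theorem \ref{sos}. By the Fej\'er-Riesz theorem $p=f_1^2+f_2^2$ with real trigonometric sums $f_1,f_2$ of frequencies at most $n/2$. Bernstein's inequality then gives (\ref{lmbound}) with $n^4\|p\|_\infty\leq n^4(2n+1)p_0$ in place of $|p|_4$.
\end{remark}

\section{Optimal size of an LMI approximation}\label{lower}

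We now show that no LMI, whatever its structure, improves on the order of (\ref{pr}). We denote by $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ the spectral, Frobenius and nuclear norms, and we recall that $\|AB\|_*\leq\|A\|_F\|B\|_F$.

\begin{lemma}\label{homog}
Let $\mathcal C$ be a closed convex cone in a finite-dimensional space, with interior point $e$. Let $p\mapsto\langle p\rangle$ be a linear form, positive on ${\mathcal C}\setminus\{0\}$, with $\langle e\rangle=1$. Let $K=\{p\in{\mathcal C}:\langle p\rangle=1\}$, with center $e$. Then there is a linear map $L$ into the symmetric matrices of some size at most $\mu(K,\eps)$ such that
\begin{equation}\label{props}
L(e)=I,\qquad L(p)\succeq0\ \mbox{ on }{\mathcal C},\qquad\lambda_{\min}(L(p))\leq\eps\langle p\rangle\ \mbox{ on }\partial{\mathcal C}.
\end{equation}
\end{lemma}

\begin{proof}
Let $S$ be an LMI set of smallest size between $(1-\eps)K$ and $K$. Since $e$ is interior to $S$, the kernel of the LMI at $e$ is common to all its values. Removing this kernel and applying a congruence, we can write the LMI as $I+A(p-e)\succeq0$ with $A$ linear. Put
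\[
L(p)=\langle p\rangle I+(1-\eps)A(p-\langle p\rangle e).
\]
The second property follows from $(1-\eps)K\subset S$. A boundary point $p$ of $K$ is not interior to $S$, so $\lambda_{\min}(A(p-e))\leq-1$. This gives the third property.
\end{proof}

\begin{lemma}\label{factor}
If $E$ is Hermitian and $\pm E\preceq t\,\Gamma^*\Gamma$, then $E=\Gamma^*Z\Gamma$ for a Hermitian matrix $Z$ with $\|Z\|\leq t$.
\end{lemma}

\begin{proof}
The quadratic form of $t\Gamma^*\Gamma+E\succeq0$ vanishes on $\ker\Gamma$, so $E$ annihilates $\ker\Gamma$. Take $Z=(\Gamma^+)^*E\Gamma^+$, with $\Gamma^+$ the pseudo-inverse.
\end{proof}

\begin{lemma}\label{rank}
Let $n\geq3$, $a=(2/5)^q$ and $0<\eps\leq\eps_0=a^2/(8q+2)$. Assume that $L$ has size $m$ and satisfies (\ref{props}) for the cone of nonnegative polynomials of degree at most $n$, with $e=1$ and $\langle p\rangle=p_0$. Then
\[
m\geq C^{-1}(n^{q+4}/\eps)^{q/4}.
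\]
\end{lemma}

\begin{proof}
{\it Localization.} Let $\nu=\lfloor(n+1)/4\rfloor\geq n/6$. The Fej\'er kernel
\[
\Phi(t)=\Big(\frac{\sin(\nu t/2)}{\nu\sin(t/2)}\Big)^2
\]
has degree $\nu-1$ and mean $1/\nu$, and it is at least $8/\pi^2$ for $|t|\leq\pi/(2\nu)$. For $l=0,\ldots,\nu-1$ let $t_l=(l+\frac12)\pi/\nu$ and $\varphi_l(t)=\frac12(\Phi(t-t_l)+\Phi(t+t_l))$. The $2\nu$ points $\pm t_l$ are equally spaced on the circle, so $\sum_l\varphi_l=1$. Hence the $\nu^q$ nonnegative products $\phi(\theta)=\varphi_{l_1}(\theta_1)\cdots\varphi_{l_q}(\theta_q)$ sum to $1$, and
\begin{equation}\label{sum}
m=\sum_\phi\tr L(\phi).
\end{equation}
Fix one of them. It has mean $\nu^{-q}$, and $0\preceq L(\phi)\preceq I$. Put $\xi_i=\cos\nu\theta_i$. On the box $\prod_i[l_i\pi/\nu,(l_i+1)\pi/\nu]$ we have $\phi\geq a$, and $\xi$ takes all values in $[-1,1]^q$. Since $4\nu-1\leq n$, we can apply $L$ to the product of $\phi$ with any cubic in $\xi_i$.

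{\it Approximate kernel vectors.} For $s\in[0,1]^q$, let $\phi_s\geq a$ be the value of $\phi$ at the point of the box where $\xi=s$. The polynomial
\[
p^s=\nu^q\phi\sum_{i=1}^q(\xi_i-s_i)^2+(\phi-\phi_s)^2
\]
is nonnegative, has a zero, and has mean at most $4q+1$. So there is a unit vector $v_s$ with $v_s^TL(p^s)v_s\leq(4q+1)\eps$. With $H_i(\alpha)=L(\phi\,(\xi_i-\alpha)^2)\succeq0$ and $\eta=(4q+1)\eps\nu^{-q}$, this implies
\begin{equation}\label{kernel}
\sum_iv_s^TH_i(s_i)v_s\leq\eta,\qquad v_s^TL(\phi)v_s\geq\frac a4.
\end{equation}
The second inequality follows from $2\phi_s\phi\geq\phi_s^2-(\phi-\phi_s)^2$ and $(4q+1)\eps\leq\phi_s^2/2$.

{\it Near orthogonality.} Let
\[
N=\max\Big(1,\Big\lfloor\Big(\frac{a}{1056\,q}\Big)^{1/2}\eta^{-1/4}\Big\rfloor\Big).
\]
Let $V$ have columns $v_s$ for $s\in\{\frac1N,\frac2N,\ldots,1\}^q$, let $G=V^TL(\phi)V$, and let $G_0$ be the diagonal part of $G$. We claim that
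\begin{equation}\label{neardiag}
\|G-G_0\|_*\leq\frac{a}{16}N^q.
\end{equation}
This is trivial if $N=1$, so let $N\geq2$. Then $\eta\leq N^{-2}$. Fix a coordinate $i$, and let $V_\alpha$ consist of the $N^{q-1}$ columns with $s_i=\alpha$. For grid values $\alpha\neq\beta$ we use the identity
\[
(\beta-\alpha)^3=(\xi_i-\alpha)^2(3\beta-\alpha-2\xi_i)+(\xi_i-\beta)^2(2\xi_i+\beta-3\alpha).
\]
The two affine factors have modulus at most $5$. Multiplying by $\phi$ and applying $L$ and Lemma \ref{factor}, we get
\[
(\beta-\alpha)^3L(\phi)=H_i(\alpha)^{1/2}ZH_i(\alpha)^{1/2}+H_i(\beta)^{1/2}Z'H_i(\beta)^{1/2}
\]
with $\|Z\|,\|Z'\|\leq5$. From (\ref{kernel}) and $H_i(\alpha)\preceq2H_i(\beta)+2(\beta-\alpha)^2I$ we have
\[
\|H_i(\alpha)^{1/2}V_\alpha\|_F^2\leq\eta N^{q-1},\qquad\|H_i(\alpha)^{1/2}V_\beta\|_F^2\leq4(\beta-\alpha)^2N^{q-1},
\]
and the same with $\alpha$ and $\beta$ exchanged. Therefore
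\[
\|V_\alpha^TL(\phi)V_\beta\|_*\leq\frac{20\sqrt\eta\,N^{q-1}}{(\beta-\alpha)^2}.
\]
Let $\Pi_i$ be the map which sets to zero the entries $(s,t)$ of a matrix for which $s_i\neq t_i$. Since $\sum_{\alpha\neq\beta}(\beta-\alpha)^{-2}\leq\pi^2N^3/3$, we obtain
\[
\|G-\Pi_iG\|_*\leq66\sqrt\eta\,N^{q+2}.
\]
Each $\Pi_i$ is an average of conjugations by diagonal sign matrices, so it does not increase the nuclear norm. As $G_0=\Pi_1\cdots\Pi_qG$, a telescoping sum gives $\|G-G_0\|_*\leq66q\sqrt\eta\,N^{q+2}$. The choice of $N$ yields (\ref{neardiag}).

{\it Counting.} By (\ref{neardiag}), at most $N^q/2$ eigenvalues of $G-G_0$ have modulus $a/8$ or more. Since $G_0\succeq\frac a4I$, at least $N^q/2$ eigenvalues of $G$ are $a/8$ or more. Hence
\[
\frac{N^q}{2}\sqrt{\frac a8}\leq\tr G^{1/2}=\|L(\phi)^{1/2}V\|_*\leq\sqrt{N^q\tr L(\phi)},
\]
that is $\tr L(\phi)\geq aN^q/32$. Now (\ref{sum}) gives $m\geq a(\nu N)^q/32$, and $\nu N\geq C^{-1}(n^{q+4}/\eps)^{1/4}$.
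\end{proof}

\medskip
The two bounds together give the main result of the paper.

\begin{theorem}\label{main}
For every $q\geq1$ there are constants $C$ and $\eps_0>0$ such that for all $n\geq3$ and $0<\eps\leq\eps_0$
\[
C^{-1}\Big(\frac{n^{q+4}}{\eps}\Big)^{q/4}\leq\mu({\mathcal P}_{n,q},\eps)\leq C\Big(\frac{n^{q+4}}{\eps}\Big)^{q/4}.
\]
The upper bound is achieved by the LMI $P_r(p)\succeq0$.
\end{theorem}

\begin{proof}
The lower bound follows from Lemmas \ref{homog} and \ref{rank}. For the upper bound, take $r=\lceil(Cn^{q+4}/\eps)^{1/4}\rceil$ with $C\geq1$ large enough. Then $r\geq n$ and $\eps_r\leq\eps$, and Corollary \ref{lmi} applies.
\end{proof}

\begin{remark}
All polynomials used in Lemma \ref{rank} are even in each variable. Through $x_i=\cos\theta_i$, Theorem \ref{main} therefore holds also for algebraic polynomials of degree $n$ in each variable which are nonnegative on $[-1,1]^q$, normalized by their constant Chebyshev coefficient.
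\end{remark}

\begin{remark}
A polytope with the same accuracy needs at least $C^{-1}(n^{q+2}/\eps)^{q/2}$ facets. Indeed $L$ is then diagonal, and each $v_s$ can be chosen as a coordinate vector. If $v_s=v_t$, then (\ref{kernel}) gives $a|s-t|^2\leq16\eta$. So at least $C^{-1}\eta^{-q/2}$ diagonal entries of $L(\phi)$ are $a/4$ or more, and (\ref{sum}) gives the bound.
\end{remark}

\section{LMI inner approximations of convex sets}

\subsection{Stability domain}

We follow the setting of \cite{hsk03,arh}. Fix a real monic Schur stable polynomial $c$ of degree $n$. For a real polynomial $d$ of degree at most $n$ let
\[
p^{c,d}(\theta)=c(e^{-i\theta})d(e^{i\theta})+c(e^{i\theta})d(e^{-i\theta}).
\]
Let ${\mathcal P}^c$ be the set of monic $d$ of degree $n$ with $p^{c,d}\geq0$, with center $c$. Its interior is the lifted LMI set of \cite{hsk03}, and it consists of stable polynomials \cite[Lemma 3.1]{arh}. Let $k_c$ be the ratio of the maximum to the minimum of $|c|^2$ on the unit circle.

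\begin{theorem}\label{stable}
There are absolute constants $C$ and $\eps_0>0$ such that for $n\geq3$ and $0<\eps\leq\eps_0/k_c$
\[
C^{-1}k_c^{-1/4}\,n^{5/4}\eps^{-1/4}\leq\mu({\mathcal P}^c,\eps)\leq Ck_c^{1/4}\,n^{5/4}\eps^{-1/4}.
\]
In particular, for $c(z)=z^n$ the optimal size has order $n^{5/4}\eps^{-1/4}$.
\end{theorem}

\begin{proof}
Let $e=p^{c,c}=2|c|^2$, so that $p^{c,d}/e=\mathrm{Re}\,(d/c)$ on the unit circle. The function $d/c$ is holomorphic on $|z|\geq1$, and its value at infinity is the coefficient $d_n$ of $z^n$. Hence $d_n$ is the mean of $p^{c,d}/e$. Also $p^{c,d}=0$ forces $d/c$ to be an imaginary constant, hence zero. So $d\mapsto p^{c,d}$ is a linear isomorphism. It identifies ${\mathcal P}^c$ with the set $K$ of Lemma \ref{homog}, where $\langle p\rangle$ is the mean of $p/e$.

If $p$ belongs to $(1-\eps)K$, then $p\geq\eps\min e$ and $p_0\leq\max e$, so $p\geq(\eps/k_c)p_0$. By Corollary \ref{lmi}, the LMI $P_r(p^{c,d})\succeq0$ has the required accuracy as soon as $\eps_r\leq\eps/k_c$. This gives the upper bound.

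Conversely, let $L$ be given by Lemma \ref{homog}. We have $L(1)\succeq I/\max e$, and $\langle p\rangle\leq p_0/\min e$ for $p\geq0$. Thus $L(1)^{-1/2}L(\cdot)L(1)^{-1/2}$ satisfies the assumptions of Lemma \ref{rank} with $k_c\eps$ in place of $\eps$.
\end{proof}

\subsection{Convex semialgebraic sets}

The bound of Theorem \ref{fourth} depends on $p$ only through its fourth derivatives. For this reason it applies to general families of linear inequalities.

\begin{theorem}\label{general}
Let $K=\{x\in\R^\ell:a^Tx\leq1\ \ \forall\,a\in{\mathcal A}\}$ be bounded. Assume that $\mathcal A$ is either a finite union of images of $C^4$ maps $[-1,1]^q\to\R^\ell$, or a bounded semialgebraic set of dimension at most $q$. Then
\[
\mu(K,\eps)=O(\eps^{-q/4}).
\]
\end{theorem}

\begin{proof}
By the Yomdin-Gromov lemma \cite{burguet,pw}, a bounded semialgebraic set of dimension at most $q$ is a finite union of images of $C^5$ maps defined on $(-1,1)^q$, with bounded derivatives up to order $5$. These maps extend to $C^4$ maps on the closed cube, and $K$ does not change when $\mathcal A$ is replaced by its closure. So it is enough to treat the first case. Constants may now depend on $K$ and on the maps.

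Let $a$ be one of the maps and let $b(\theta)=a(\cos\theta_1,\ldots,\cos\theta_q)$. Fix a smooth even function $\chi$, supported in $[-1,1]^q$ and equal to $1$ near the origin. Multiplying the $k$-th Fourier coefficient of $b$ by $\chi(k/r)$ gives a vector $b_r$ of trigonometric polynomials of degree at most $r$ with real coefficients. This operation is the convolution with a dilated Schwartz kernel which has integral one and vanishing higher moments. Hence the fourth derivatives of $b_r$ are bounded uniformly in $r$, and Taylor's formula gives $\|b-b_r\|_\infty=O(r^{-4})$.

For $x\in K$ we thus have $1-b_r^Tx\geq-O(r^{-4})$. By Theorem \ref{fourth} with $n=r$, and since $W_r(1)\preceq I$, there is a constant $C_1$ such that
\[
W_r(1-b_r^Tx)+C_1r^{-4}I\succeq0
\]
for all $x\in K$. Let $S\supset K$ be the set defined by these LMIs, one for each map. Its size is $O(r^q)$.

Let $g(x)=\sup_{a\in\mathcal A}a^Tx$. Since $K$ is bounded, $|x|=O(g(x))$. If $x\in S$, Lemma \ref{gram} gives $b_r^Tx\leq1+O(r^{-4})$ for each map. Hence $g(x)\leq1+O(r^{-4})(1+g(x))$. For large $r$ this shows that $S\subset(1+C_2r^{-4})K$. Shrinking $S$ by this factor and taking $r$ of order $\eps^{-1/4}$ proves the theorem.
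\end{proof}

\begin{corollary}\label{semialg}
Every compact convex semialgebraic set $K\subset\R^\ell$, $\ell\geq2$, with the origin in its interior satisfies $\mu(K,\eps)=O(\eps^{-(\ell-1)/4})$.
\end{corollary}

\begin{proof}
Take for $\mathcal A$ the boundary of the polar of $K$.
\end{proof}

\medskip
For polytopes the corresponding bound is $O(\eps^{-(\ell-1)/2})$ facets, and this order is attained by every smooth body of positive curvature, see \cite{bronstein}. By Theorem \ref{main}, the exponent $q/4$ in Theorem \ref{general} cannot be lowered for any $q$.

\section{Polynomial matrices}

Multi-input multi-output systems lead to polynomial matrices $P(\theta)=\sum_{|k|\leq n}P_ke^{ik\theta}$ in one variable, with $P_k=P_{-k}^T\in\R^{\rho\times\rho}$. Let ${\mathcal M}_{n,\rho}$ be the set of those which are positive semidefinite for all $\theta$ and satisfy $\tr P_0=\rho$, with center the identity matrix. Fourth-order convergence is lost as soon as $\rho=2$. In this section constants may depend on $n$ and $\rho$.

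\begin{theorem}\label{matrix}
For $n\geq2$, $\rho\geq2$ and $0<\eps\leq1/36$,
\[
C^{-1}\eps^{-1/2}\leq\mu({\mathcal M}_{n,\rho},\eps)\leq C\eps^{-1/2}.
\]
\end{theorem}

\begin{proof}
For the upper bound, impose $P(\theta)\succeq0$ at $N>2n$ equally spaced points. This is a real LMI of size $2\rho N$. The discrete Fourier formula then gives $\|P_k\|\leq\tr P_0=\rho$, so $\|P''\|\leq C$. For a unit vector $u$, expanding $u^*P(\theta)u$ from its minimum to the nearest sample gives $u^*Pu\geq-CN^{-2}$. So this LMI set lies between ${\mathcal M}_{n,\rho}$ and $(1+CN^{-2}){\mathcal M}_{n,\rho}$, and it suffices to shrink it.

For the lower bound, let $L$ of size $m$ be given by Lemma \ref{homog}, with $\langle P\rangle=\rho^{-1}\tr P_0$. For a real polynomial $f=f_0(\xi)+2f_1(\xi)\zeta+f_2(\xi)\zeta^2$ of degree at most $2$ in $\xi$, put
\[
\Lambda(f)=L\left(\left[\begin{array}{cc}f_0(\cos\theta)&f_1(\cos\theta)\\f_1(\cos\theta)&f_2(\cos\theta)\end{array}\right]\oplus0_{\rho-2}\right).
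\]
Then $\Lambda(f)\succeq0$ whenever $f\geq0$ on $[-1,1]\times\R$, and $\Lambda(1+\zeta^2)\preceq I$.

Let $N=\lfloor\eps^{-1/2}\rfloor$. For $z=(s,t)\in\{\frac1N,\ldots,1\}^2$ write $X=\xi-s$ and $Y=\zeta-t$. The $2$-by-$2$ matrix of $X^2+Y^2$, completed by the block $I_{\rho-2}$, is positive semidefinite, is singular where $\cos\theta=s$, and has trace at most $3\rho$. So there is a unit vector $v_z$ with
\[
v_z^T\Lambda(X^2+Y^2)v_z\leq3\eps,\qquad v_z^T\Lambda(1+\zeta^2)v_z\geq1-3\eps.
\]
As $1+\zeta^2\leq3+2Y^2$, we get $v_z^T\Lambda(1)v_z\geq1/4$. The matrix $G=[v_z^T\Lambda(1)v_{z'}]$ is thus positive semidefinite, with rank at most $m$, trace at least $N^2/4$ and entries of modulus at most $1$. Since $m\geq\tr G/\|G\|$, it is enough to prove that $\|G\|\leq CN$.

The quadratic matrix polynomial $t\mapsto\Lambda((\zeta-t)^2)$ is positive semidefinite on $\R$. By the matrix Fej\'er-Riesz theorem \cite{rr} it equals $\Gamma(t)^*\Gamma(t)$ with $\Gamma(t)=\Gamma_0+t\Gamma_1$. Here $\Gamma_1^*\Gamma_1=\Lambda(1)\preceq I$. Put $y_z=\Gamma(t)v_z$ and $u_z=\Lambda(XY)v_z$. Since $|X|\leq2$ and $2|XY|\leq X^2+Y^2\leq6(1+\zeta^2)$, Lemma \ref{factor} gives
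\[
\Lambda(XY^2)=\Gamma(t)^*Z_z\Gamma(t),\qquad\|Z_z\|\leq2,\qquad\|y_z\|+\|u_z\|\leq C\sqrt\eps.
\]
For a second grid point $z'=(s',t')$, define $X',Y'$ in the same way, and let $\alpha=s'-s$, $\beta=t'-t$. We have the identity
\[
\alpha\beta^2=\big[(\alpha-2X)Y^2+2\beta XY\big]+\big[(\alpha+2X')Y'^2+2\beta X'Y'\big].
\]
Apply $v_z^T\Lambda(\cdot)v_{z'}$ to both sides. Since $\Gamma(t)=\Gamma(t')-\beta\Gamma_1$, the first bracket contributes
\[
\big\langle(\alpha I-2Z_z)y_z,\ y_{z'}-\beta\Gamma_1v_{z'}\big\rangle+2\beta\langle u_z,v_{z'}\rangle.
\]
The second bracket contributes the negative of this expression with $z$ and $z'$ exchanged. Expanding $\alpha=s'-s$, we obtain
\begin{equation}\label{mixed}
\alpha\beta^2G_{zz'}=\beta E_{zz'}+F_{zz'},
\end{equation}
where $E$ and $F$ are sums of a bounded number of matrices of the form $[\langle x_z,x'_{z'}\rangle]$. The product $\max\|x_z\|\max\|x'_{z'}\|$ is at most $C\sqrt\eps$ for the terms of $E$, and at most $C\eps$ for those of $F$.

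Entrywise multiplication by such a matrix multiplies the spectral norm by at most this product. Indeed it maps $B$ to $U^*(B\otimes I)U'$, where $U$ and $U'$ are block diagonal with blocks $x_z$ and $x'_z$. Next, the $N$-by-$N$ matrices with zero diagonal and off-diagonal entries $1/\beta$ and $1/\beta^2$ have norms at most $\pi N$ and $\pi^2N^2/3$, by Hilbert's inequality and by row sums respectively. The same holds with $\alpha$ in place of $\beta$.

Let $G'$ be the part of $G$ formed by the entries with $\alpha\beta\neq0$. Dividing (\ref{mixed}) by $\alpha\beta^2$ and taking Kronecker products of these matrices, we find
\[
\|G'\|\leq C\sqrt\eps\,N^2+C\eps N^3\leq CN.
\]
Finally $G-G'$ has fewer than $2N$ nonzero entries in each row, so $\|G-G'\|\leq2N$.
\end{proof}

\section{Examples}\label{examples}

\subsection{First-order polynomials}

Let $q=1$ and $p=1-t\cos\theta$ with $t>0$. The Toeplitz matrix of \cite{arh} is tridiagonal, with smallest eigenvalue
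\[
1-t\,\frac{m}{m-1}\cos\frac{\pi}{m+1}.
\]
It is positive semidefinite only for $t\leq1-m^{-1}+O(m^{-2})$. So that hierarchy needs size at least of order $\eps^{-1}$, in every degree.

The cancellation behind Theorem \ref{fourth} can be seen on the boundary polynomial $p=2-2\cos\theta$. For $u\in\R^J$, extended by zero,
\[
u^TW_r(p)u=\sum_j\omega(j,j+1)(u_{j+1}-u_j)^2+\frac12\sum_j\Delta_ju_j^2,
\]
where
\[
\Delta_j=w(j-1)-4w(j-\tfrac12)+6w(j)-4w(j+\tfrac12)+w(j+1).
\]
This is a fourth difference of the window, hence $O(r^{-4})$. Moreover $\omega(j,j+1)=(w-\frac18w'')(j+\frac12)+O(r^{-4})$, which is at least $-Cr^{-4}$ by (\ref{window}). With the simpler weights $w((j+k)/2)$, a second difference of order $r^{-2}$ would appear instead.

\subsection{Separable cubics}

Consider the polynomials $g_1(x_1)+\cdots+g_q(x_q)$, with cubic $g_i$, which are nonnegative on $[-1,1]^q$ and have constant Chebyshev coefficient one. They form a section $K$ of ${\mathcal P}_{3,q}$, of dimension $3q$. After moving constants between the $g_i$, each of them can be assumed nonnegative. By the Markov-Luk\'acs theorem, $K$ is therefore described by
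\[
\sum_ig_i(x_i)=\sum_i\,[1\ \ x_i]\big((1+x_i)Q_i+(1-x_i)Q_i'\big)[1\ \ x_i]^T,\qquad Q_i,Q_i'\succeq0.
\]
This is an exact lifted LMI with $2q$ blocks of size two and $3q-1$ liftings. When $n=3$ we have $\phi=1$ in Lemma \ref{rank}, and its proof uses only separable cubics. So $\mu(K,\eps)$ has exact order $\eps^{-q/4}$. Thus an exact lifted LMI of size $4q$ can require, once its liftings are removed, a size whose exponent in $1/\eps$ grows linearly with $q$.

\section{Concluding Remarks}

For nonnegative trigonometric polynomials of fixed degree $n\geq3$ in $q$ variables, the best error of an LMI of size $m$ without liftings has order $m^{-4/q}$, whereas $m$ linear inequalities cannot do better than $m^{-2/q}$. The optimal order is reached by letting the weights of the matrix of \cite{arh} vary along its diagonals. Of the two extensions suggested in \cite{arh}, the multivariate one keeps this gain and the matrix one loses it.

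Some questions are left open. Theorem \ref{main} does not cover degrees $n\leq2$. We have not estimated $\gamma$ or the other constants as functions of $q$, so the results do not say at which accuracy the hierarchy overtakes sampling in practice. Finally, the exponent of Theorem \ref{general} is optimal in terms of $q$, but we do not claim that the exponent of Corollary \ref{semialg} is optimal in terms of the ambient dimension. For $\ell$ a multiple of $3$, the separable cubics show that the best such exponent lies between $\ell/12$ and $(\ell-1)/4$.

\end{document}
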